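\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem*{hoeffding}{Hoeffding's Inequality}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Search}{\textnormal{\textsc{Search}}}

\begin{document}

\title{Approximating Nash Equilibria in Normalized \\ Tree Polymatrix Games by Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Barman, Ligett, and Piliouras (2015) that, for fixed $\varepsilon$, an $\varepsilon$-Nash equilibrium of a normalized polymatrix game over a tree can be found in quasi-polynomial time. The original proof treats players of large degree by solving a linear program and rounding its solution at random. We show that it suffices to change the strategy of one neighbor at a time, for as long as a potential function drops noticeably. The analysis of this step needs only two elementary bounds on $e^t$. The resulting algorithm is deterministic, works under the same normalization, and meets the original bound on the expected running time in the worst case.
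\end{abstract}

\section{Introduction}

Computing a Nash equilibrium is {\rm PPAD}-hard even with two players~\cite{DGP,CDT}, which has directed attention to approximate equilibria and to games with structure. Polymatrix games are a basic example. The players are the vertices of a graph, every edge carries a two-player game, and each player uses a single strategy in all of her games and collects the sum of the payoffs. On general graphs, finding an $\varepsilon$-Nash equilibrium remains {\rm PPAD}-hard for some constant $\varepsilon$~\cite{R15}. On trees, finding an exact equilibrium is {\rm PPAD}-hard with twenty actions per player~\cite{DFS20}.

Barman, Ligett, and Piliouras~\cite{BLP} showed that approximation on trees is easier. For normalized games (Definition~\ref{def:norm}) with $n$ players and $m$ actions each, their Las Vegas algorithm finds an $\varepsilon$-Nash equilibrium in expected time
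\begin{equation}\label{eq:blp}
m^{O\left(\frac{\log m\,(\log m+\log n-\log\varepsilon)}{\varepsilon^4}\right)},
\end{equation}
whatever the degrees in the tree. A single edge is a bimatrix game, for which quasi-polynomial time is sufficient~\cite{LMM} and, under the exponential time hypothesis for {\rm PPAD}, necessary~\cite{R16}. Ortiz and Irfan~\cite{OI} and Deligkas, Fearnley, and Savani~\cite{DFS17} gave deterministic algorithms that tabulate rounded partial sums of payoff vectors. These apply to wider classes of games, but their tables have size exponential in $m$, so they do not yield~\eqref{eq:blp}. We know of no earlier proof of~\eqref{eq:blp} besides the original one.

\paragraph{Results.}
We give a simpler proof of the theorem of~\cite{BLP}, under exactly its hypotheses. We show that an $\varepsilon$-Nash equilibrium of a normalized polymatrix game over a tree can be found deterministically in time
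\[
m^{O\left(\frac{\log m\,(\log m+\log n)}{\varepsilon^4}\right)},
\]
which is within~\eqref{eq:blp}. The only outside results we use are Nash's theorem and Hoeffding's inequality. Both serve only in the standard argument that approximate equilibria of small support exist.

\paragraph{Techniques.}
We keep the outline of~\cite{BLP}. Strategies are restricted to have small support, the tree is processed from the leaves upward as in Kearns, Littman, and Singh~\cite{KLS}, and players of small degree are handled by enumeration. The difficulty lies at a player $q$ of large degree. Given a strategy $y$ for $q$ and a list of candidate strategies for each neighbor, one must pick a candidate from each list so that $y$ is nearly a best response. In~\cite{BLP} this is done by writing a linear-programming relaxation, calling a polynomial-time solver, sampling from the solution, bounding the sampling error with McDiarmid's inequality, and resampling on failure.

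We replace all of these steps with one loop. Start from arbitrary candidates, and swap one at a time so as to decrease the sum, over the actions of $q$, of an exponential of her gain from deviating to that action. To analyze the point at which the loop stops, we try each single swap toward a good solution and add up the resulting inequalities. No fractional solution appears, in the algorithm or in its analysis.

Both ingredients of this argument are familiar from other settings. Exponential potentials are standard in derandomization and in packing algorithms~\cite{Rag,PST}. The closest in spirit is the work of Young~\cite{Young}, who uses them to obtain the guarantees of randomized rounding without solving a linear program. Adding up unilateral moves toward a benchmark is the pattern of smoothness proofs for the price of anarchy~\cite{Rou}. For a randomized Frank--Wolfe approach to choosing one option for each of many small agents, see~\cite{BLOPW}. Our contribution is the observation that the two ingredients settle the large-degree step in a few lines.

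\section{Notation and Preliminaries}

The players form the set $[n]$, and each has action set $[m]$. Mixed strategies are elements of the simplex $\Delta^m$, and action $j$ is identified with the standard basis vector $e_j$. We assume $m,n\ge 2$ and $0<\varepsilon\le 1$, as the problem is otherwise trivial. Logarithms are natural. Running times omit a factor polynomial in the bit length of the input numbers.

\paragraph{Polymatrix Games.}
A polymatrix game consists of a graph on $[n]$ and an $m\times m$ matrix $A_{q,c}$ for each player $q$ and each $c$ in her set of neighbors $N(q)$. If each neighbor $c$ plays $x_c\in\Delta^m$, the payoffs of the $m$ actions of $q$ form the vector
\[
v_q(x):=\sum_{c\in N(q)}A_{q,c}\,x_c ,
\]
and her utility for playing $y\in\Delta^m$ is $y^Tv_q(x)$.

\begin{definition}[$\varepsilon$-Nash equilibrium]
A strategy $y$ is an $\varepsilon$-best response of $q$ against $x$ if $(e_j-y)^Tv_q(x)\le\varepsilon$ for all $j\in[m]$. A profile $x=(x_q)_{q\in[n]}$ is an $\varepsilon$-Nash equilibrium if each $x_q$ is an $\varepsilon$-best response of $q$ against $x$.
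\end{definition}

\begin{definition}[Normalized polymatrix game~\cite{BLP}]\label{def:norm}
A polymatrix game is normalized, for a given $\varepsilon$, if the following hold for every player $q$, where $d=|N(q)|$:
\begin{enumerate}
\item[(i)] all entries of the matrices $A_{q,c}$ lie between $0$ and $\max\left\{\frac1d,\ \frac{\varepsilon}{2\sqrt{6d\log m}}\right\}$;
\item[(ii)] the utility of $q$ lies in $[0,1]$ at every action profile.
\end{enumerate}
\end{definition}

\paragraph{Uniform Probability Distributions.}
Put $k:=\lceil 288\log(4mn)/\varepsilon^2\rceil$. Let $U\subset\Delta^m$ consist of the empirical distributions of sequences of $k$ actions, so that $|U|\le m^k$. Babichenko, Barman, and Peretz~\cite{BBP} proved that all games have approximate equilibria in strategies of this kind. For polymatrix games the earlier sampling argument of~\cite{Alt,LMM} is enough, and we include it. It uses the following bound~\cite{Hoe}.

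\begin{hoeffding}
If $Z$ is a sum of independent random variables, the $i$th of which takes values in an interval of length $\ell_i$, then $\Pr(|Z-\mathbb{E}Z|\ge\delta)\le 2\exp\left(-2\delta^2/\sum_i\ell_i^2\right)$ for all $\delta>0$.
\end{hoeffding}

\begin{lemma}\label{lem:sparse}
Every normalized polymatrix game has an $\varepsilon/12$-Nash equilibrium $\hat x\in U^n$.
\end{lemma}

\begin{proof}
Take an exact equilibrium $x$~\cite{Nash}. Independently for each player $c$, let $\hat x_c$ be the empirical distribution of $k$ independent samples from $x_c$. Fix $q$ and $j$, and let $b_c$ be the largest entry in row $j$ of $A_{q,c}$. The neighbors of $q$ can attain these entries simultaneously, so $\sum_c b_c\le1$ by~(ii).

The $j$th coordinate of $v_q(\hat x)$ has mean $e_j^Tv_q(x)$. It is a sum of independent variables, with $k$ variables in $[0,b_c/k]$ for each neighbor $c$. Since $\sum_c k(b_c/k)^2\le 1/k$, it differs from its mean by $\varepsilon/24$ or more with probability at most $2e^{-k\varepsilon^2/288}\le 1/(2mn)$. Hence some outcome satisfies $\|v_q(\hat x)-v_q(x)\|_\infty\le\varepsilon/24$ for all $q$. Every action sampled by $q$ is optimal against $x$, and is therefore within $\varepsilon/12$ of optimal against this $\hat x$.
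\end{proof}

\section{Deterministic Quasi-Polynomial Time Algorithm}

We first describe the dynamic program, which is that of~\cite{KLS,BLP}, in terms of a subroutine $\Search(q,y,S)$. Its input is a player $q$, a strategy $y\in U$, and a product $S=\prod_{c\in N(q)}S_c$, given by its lists $S_c\subseteq U$. It either fails or returns a tuple in $S$, and it will have two properties:
\begin{enumerate}
\item[(a)] if it returns $x$, then $y$ is an $\varepsilon$-best response of $q$ against $x$;
\item[(b)] if $y$ is an $\varepsilon/12$-best response of $q$ against some $x^*\in S$, then it does not fail.
\end{enumerate}

Root the tree at a player $r$. Algorithm~\ref{alg:dp} collects in $U_q(z)$ strategies of $q$ that it can extend to the subtree of $q$ when the parent of $q$ plays $z$. For the root, a placeholder $\bot$ stands in for the strategy of the parent.

\begin{algorithm}[ht]
\caption{Finding an $\varepsilon$-Nash equilibrium of a normalized polymatrix game over a tree}
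\label{alg:dp}
\begin{algorithmic}[1]
\STATE Start with all sets $U_q(z)$ empty.
\FORALL{players $q$, children before parents, and all $y,z\in U$ (only $z=\bot$ if $q=r$)}
\STATE Let $S_c=U_c(y)$ for each child $c$ of $q$, and $S_p=\{z\}$ if $q$ has a parent $p$.
\STATE If $\Search(q,y,S)$ returns a tuple, store it as $E_q(z,y)$ and add $y$ to $U_q(z)$.
\ENDFOR
\STATE Choose $x_r\in U_r(\bot)$.
\STATE Going down the tree, give the children of each player $q$ their strategies in $E_q(x_p,x_q)$, where $x_p$ is the strategy of the parent of $q$. Output $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
If $\Search$ satisfies (a) and (b), then Algorithm~\ref{alg:dp} outputs an $\varepsilon$-Nash equilibrium of any normalized polymatrix game over a tree.
\end{lemma}

\begin{proof}
Take $\hat x$ from Lemma~\ref{lem:sparse}. We show by induction from the leaves that $\hat x_q\in U_q(\hat x_p)$, where $p$ is the parent of $q$, and $\hat x_p=\bot$ if $q=r$. In the call with $y=\hat x_q$ and $z=\hat x_p$, the induction hypothesis gives $\hat x_c\in S_c$ for every neighbor $c$, so the call succeeds by~(b). In particular, $U_r(\bot)$ is nonempty.

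On the way down, every player $q$ receives exactly one strategy $x_q$. It lies in $U_q(x_p)$, so $E_q(x_p,x_q)$ is defined. The neighbors of $q$ end up playing precisely this tuple, and $x_q$ is an $\varepsilon$-best response against it by~(a).
\end{proof}

We now define $\Search(q,y,S)$. Let $d=|N(q)|$ and, for $x\in S$, put
\[
R_j(x):=(e_j-y)^Tv_q(x),\qquad \lambda:=\frac{3\log m}{\varepsilon},\qquad \Phi(x):=\sum_{j=1}^m e^{\lambda R_j(x)}.
\]
Call $x$ \emph{good} if $R_j(x)\le\varepsilon$ for all $j$, that is, if $y$ is an $\varepsilon$-best response against $x$. The subroutine fails if $S$ is empty, and otherwise proceeds as follows.
\begin{itemize}
\item If $d<24\log m/\varepsilon^2$, try every $x\in S$. Return a good one, or fail if there is none.
\item If $d\ge 24\log m/\varepsilon^2$, start from any $x\in S$. While replacing a single $x_c$ by another element of $S_c$ lowers $\Phi$ by at least $1/d$, make such a swap.\footnote{Exact real arithmetic is not needed. Estimate each decrease to within $1/(4d)$, and swap when the estimate is at least $1/(2d)$. A rejected swap then lowers $\Phi$ by less than $1/d$, as Lemma~\ref{lem:search} requires. An accepted one lowers it by at least $1/(4d)$, which multiplies our bound on the number of swaps by four. Similarly, $k$ and the degree cutoff may be overestimated by a constant factor.} Return the final $x$ if it is good, and fail otherwise.
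\end{itemize}

\begin{lemma}\label{lem:search}
In a normalized polymatrix game, $\Search$ satisfies (a) and (b).
\end{lemma}

\begin{proof}
Only property~(b) for $d\ge24\log m/\varepsilon^2$ needs an argument. For such $d$, the maximum in Definition~\ref{def:norm} equals $b:=\varepsilon/(2\sqrt{6d\log m})$. The loop stops because $\Phi>0$. Let $x$ be the final tuple, and let $x^{(c)}$ be $x$ with $x_c$ replaced by $x^*_c$. This swap changes the exponent $\lambda R_j$ by
\[
t_{cj}:=\lambda\,(e_j-y)^TA_{q,c}\,(x^*_c-x_c),\qquad\text{where}\qquad t_{cj}^2\le(2\lambda b)^2=\frac{3\log m}{2d}\le1 .
\]
Moreover, $\sum_c t_{cj}=\lambda R_j(x^*)-\lambda R_j(x)\le\frac14\log m-\lambda R_j(x)$. Using first $e^t-1\le t+t^2$ for $|t|\le1$, and then $t\le e^t-1$ for all real $t$, we get
\[
\sum_{c\in N(q)}\left(e^{t_{cj}}-1\right)\ \le\ \tfrac74\log m-\lambda R_j(x)\ \le\ m^{7/4}e^{-\lambda R_j(x)}-1 .
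\]
Multiplying by $e^{\lambda R_j(x)}$ and summing over $j\in[m]$ gives
\[
\sum_{c\in N(q)}\left(\Phi(x^{(c)})-\Phi(x)\right)\ \le\ m^{11/4}-\Phi(x).
\]
Since the loop has stopped, each of the $d$ terms on the left exceeds $-1/d$. As $m\ge2$, it follows that
\[
\Phi(x)<m^{11/4}+1<m^3=e^{\lambda\varepsilon}.
\]
Hence $R_j(x)<\varepsilon$ for every $j$, and $x$ is good.
\end{proof}

It remains to count the steps.

\begin{theorem}\label{thm:main}
For every normalized polymatrix game over a tree, with $n$ players and $m$ actions per player, Algorithm~\ref{alg:dp} deterministically finds an $\varepsilon$-Nash equilibrium in time
\[
m^{O\left(\frac{\log m\,(\log m+\log n)}{\varepsilon^4}\right)},
\]
and hence within the bound~\eqref{eq:blp}.
\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:dp} and~\ref{lem:search}. Let $M:=m^k$, which is an upper bound on each of $|U|$, $n$, and $m^{1+3/\varepsilon}$. The algorithm calls $\Search$ at most $n|U|^2\le M^3$ times. A call at a player of small degree examines at most $M^{24\log m/\varepsilon^2}$ tuples. At a player of large degree, (ii) gives $R_j\le1$, so $0<\Phi\le m^{1+3/\varepsilon}\le M$. The call thus makes at most $dM$ swaps, each found among at most $d|U|$ candidates, and takes time $M^{O(1)}$. The total time is $M^{O(\log m/\varepsilon^2)}$, and $k=O\left((\log m+\log n)/\varepsilon^2\right)$.
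\end{proof}

The two special cases noted in~\cite{BLP} follow as well. For fixed $m$ and $\varepsilon$, the running time is polynomial in $n$. On trees of bounded degree every call takes time $M^{O(1)}$, so the total is $m^{O((\log m+\log n)/\varepsilon^2)}$.

\end{document}
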